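# How Small Can Adam's Discounted Regret Be? Exact Minimax Bounds for All $\beta_1,\beta_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam can be analyzed as an online learner whose $\beta_1$-discounted regret is bounded in terms of its own second-moment estimate $V_T$. Nguyen (2026) proved such bounds for $\beta_1\neq\sqrt{\beta_2}$ and asked whether other algorithms can do better in the worst case. We determine the smallest constant $C_T$ for which any algorithm guarantees regret $C_TD\sqrt{V_T}$ against comparators in $[-D,D]$, for every $\beta_1,\beta_2$ and every horizon $T$. Clipped Adam with an explicit learning-rate warm-up attains this constant at all horizons simultaneously. When $p=\beta_1/\sqrt{\beta_2}\le1$, the warm-up is necessary and $C_T$ increases to $2/(1+\sqrt{1-p^2})$. When $p>1$, $C_T$ grows like $p^T$. We also find the optimal bounds that are quadratic in the comparator. On the unbounded domain, these force every algorithm to pay a factor $(1-p^2)^{-1/2}$. Unlike the earlier bounds, the sharp horizon-free bounds are never minimized at $\beta_1=\sqrt{\beta_2}$.

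## 1 Introduction

A first-order optimizer trains a model by repeatedly adding an increment $\Delta_t$ to its weights. In the online-to-nonconvex framework (Cutkosky et al., 2023), each coordinate of the increment is chosen by an online learner, which commits to $\Delta_t\in\mathbb R$ and then sees a gradient $g_t\in\mathbb R$. Given momentum factors $\beta_1,\beta_2\in(0,1]$, let
$$m_t=\sum_{i=1}^t\beta_1^{t-i}g_i,\qquad V_t=\sum_{i=1}^t\beta_2^{t-i}g_i^2 .$$
Adam (Kingma and Ba, 2015), with learning rate $\alpha_t$ and clipping radius $\rho_t$, is the learner
$$\Delta_t=-\operatorname{clip}_{\rho_t}\!\Big(\alpha_t\frac{m_{t-1}}{\sqrt{V_{t-1}}}\Big).\tag{1}$$
Here $\operatorname{clip}_\rho$ is the projection onto $[-\rho,\rho]$, and $\Delta_t=0$ if $V_{t-1}=0$. Ahn et al. (2024) identified (1) as Follow-the-Regularized-Leader (FTRL) and studied its discounted regret
$$R_{T,\beta_1}(u)=\sum_{t=1}^T\beta_1^{T-t}g_t(\Delta_t-u).$$
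For $\beta_2=\beta_1^2$ and $|u|\le D$, Ahn and Cutkosky (2024) derived optimal nonconvex convergence rates from the bound $R_{T,\beta_1}(u)\le4D\sqrt{V_T}$.

Nguyen (2026) removed the restriction on $\beta_2$. For $p=\beta_1/\sqrt{\beta_2}\le1$ and $\alpha_t=\alpha$, that work proves
$$R_{T,\beta_1}(u)\le\Big(\frac{u^2}{\alpha}+\frac{\sqrt6\,\alpha}{2p}\Big)\sqrt{V_T}+7\max_{t\le T}|\Delta_t|\cdot\max_{t\le T}\beta_1^{T-t}|g_t|.\tag{2}$$
For $p\ge1$, it obtains a similar bound with $p^T\sqrt{V_T}$ in place of $\sqrt{V_T}$, using exponentially decaying learning rates. The accompanying lower bound holds up to constants, for $0.4\le p\le0.6$ and one tuning of Adam. Nguyen (2026, Remark 8) therefore asks whether a different algorithm has a better worst-case guarantee.

**Contributions.** We answer this question exactly for guarantees proportional to $\sqrt{V_T}$. Define
$$C_0=0,\qquad C_t=f(pC_{t-1}),\qquad f(z)=\begin{cases}1+z^2/4,&0\le z\le2,\\ z,&z\ge2.\end{cases}\tag{3}$$

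- In Section 2, Theorem 1 shows that Adam with a warm-up has regret at most $C_TD\sqrt{V_T}$, with no additive term. Theorem 6 shows that no algorithm has a smaller constant, for any $\beta_1,\beta_2$ and $T$. Proposition 8 shows that the warm-up is forced when $p\le1$.
- In Section 3, Theorem 9 finds the smallest $c$ for which the bound $(\frac{u^2}{2\lambda}+c)\sqrt{V_T}$ is achievable, on bounded and unbounded domains. On the unbounded domain, $c=\lambda/(2\sqrt{1-p^2})$. Clipped Adam is again optimal.
- In Section 4, Theorem 11 gives the minimax constant for arbitrary schedules of the momentum factors. It implies a sharp square function inequality for weighted martingales of any finite length.

**Notations.** We write $z_+=\max\{z,0\}$ and, when $p\le1$, $s=\sqrt{1-p^2}$. The rescaled gradients are $d_t=\beta_2^{-t/2}g_t$. Let
$$S_t=\Big(\sum_{i\le t}d_i^2\Big)^{1/2},\qquad M_t=\sum_{i\le t}p^{t-i}d_i,\qquad Q_t(u)=\sum_{i\le t}p^{t-i}d_i(\Delta_i-u).$$
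These equal $\beta_2^{-t/2}$ times $\sqrt{V_t}$, $m_t$ and $R_{t,\beta_1}(u)$, respectively. The *normalized regret* is
$$r_t(u)=Q_t(u)/S_t=R_{t,\beta_1}(u)/\sqrt{V_t},$$
with $r_t=0$ if $S_t=0$. It is affine in $u$. Its slope is $x_t=-M_t/S_t$ (zero if $S_t=0$), so Adam plays $\Delta_t=\operatorname{clip}_{\rho_t}(\alpha_tx_{t-1})$. For $\delta\ge0$, we set
$$\phi_\delta(u)=\begin{cases}\dfrac{u^2}{2\delta}+\dfrac{3\delta}2,&|u|<\delta,\\[1ex] |u|+\delta,&|u|\ge\delta.\end{cases}$$

Our lower bounds allow the learner to play any real number and to randomize. In the latter case each $\Delta_t$ must have a finite mean, and regret means expected regret on a fixed sequence. Nguyen (2026) also reveals a gradient $g_0$ before the first round. This changes none of our minimax constants, since the learner can ignore $g_0$ and the adversary can make it arbitrarily small.

### 1.1 Related Works

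**Adam as an online learner.** The FTRL analyses above descend from the scale-free algorithms of Orabona and Pál (2018). More recently, Xie et al. (2026) obtained optimal nonconvex rates under relaxed conditions on $\beta_2$, assuming bounded stochastic gradients. Liu (2026) analyzed unclipped Adam for $p<1$, through a regret bound that contains the factor $(1-p^2)^{-1/2}$. The negative results of Reddi et al. (2018) and Heilman and Mohanty (2026) concern the iterates of Adam and its variants, whereas ours apply to all learners.

**Martingale inequalities and scale-free learning.** The closest earlier result is the inequality $\mathbb E|\sum_td_t|\le2\,\mathbb E(\sum_td_t^2)^{1/2}$ for martingale differences. Osękowski (2005) proved it and showed that $2$ is the best constant valid for all lengths. Foster et al. (2018) turn such inequalities into online algorithms through their Burkholder functions. Thus the limiting value $2$ at $p=1$ is known. To our knowledge, the constants for $p\neq1$, the finite-horizon constants, and their attainment by Adam are new.

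We borrow two standard ideas. Martingales with rare large jumps are the usual extremal examples for first-moment inequalities. Testing a learner with one very large gradient underlies the impossibility results for unbounded domains of Cutkosky and Boahen (2017) and Mhammedi and Koolen (2020).

## 2 The Minimax Discounted Regret for All $\beta_1,\beta_2$

We state the upper bound in Section 2.1, prove it in Section 2.2, and match it in Section 2.3.

### 2.1 A Regret Bound for Adam with Warm-Up

Let $\delta_t=\min\{1,p^2C_{t-1}^2/4\}$. Since $f$ is increasing and $C_1=1>C_0$, both $(C_t)$ and $(\delta_t)$ are non-decreasing. Also, $\delta_1=0<\delta_2$. If $p\le1$, then $C_t<2$ and $C_t=1+\delta_t$ for all $t\ge1$.

**Theorem 1.** *Let $\beta_1,\beta_2\in(0,1]$ and $D>0$. Run Adam (1) with $\Delta_1=0$ and, for $t\ge2$,*
$$\rho_t=\delta_tD,\qquad\alpha_t=\begin{cases}\delta_tD,&p\le1,\\ \delta_t(1+\delta_t)D/C_{t-1},&p>1.\end{cases}$$
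*Then, for every $T$, every gradient sequence and every $|u|\le D$,*
$$R_{T,\beta_1}(u)\le C_TD\sqrt{V_T}.$$

The recursion (3) has three regimes.

- If $p<1$, then $C_T$ increases to the smaller root of $C=1+p^2C^2/4$, which is $2/(1+s)$.
- If $p=1$, the constants are $1,\frac54,\frac{89}{64},\dots$ and increase to $2$. The gap $e_t=2-C_t$ satisfies $1/e_t=1/e_{t-1}+1/(4-e_{t-1})$, so $C_T=2-(4+o(1))/T$.
- If $p>1$, induction gives $p^{T-1}\le C_T\le2p^{T-1}$. After finitely many rounds, $\delta_t=1$ and $\alpha_t$ is proportional to $p^{-t}$. This is the decay used by Nguyen (2026, Theorem 9).

For $p\le1$, a constant learning rate is enough to attain the limiting constant.

**Corollary 2.** *Let $p\le1$ and $\rho=\frac{1-s}{1+s}D$. For all $T$ and $|u|\le D$, Adam with $\alpha_t=\rho_t=\rho$ guarantees*
$$R_{T,\beta_1}(u)\le\phi_\rho(u)\sqrt{V_T}\le\frac{2D}{1+\sqrt{1-\beta_1^2/\beta_2}}\sqrt{V_T}.\tag{4}$$

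**Remark 3.** At $p=1$ this is the algorithm of Ahn and Cutkosky (2024), and (4) lowers its constant from $4$ to $2$. For $p\le1$ and $|u|=D$, the first term of (2) is at least $2.2\,D\sqrt{V_T/p}$ for every $\alpha$. So (4) improves the leading constant, removes the divergence as $p\to0$, and removes the additive term.

**Remark 4.** Nguyen (2026, Remark 4) argues that $\beta_2=\beta_1^2$ is the best choice against an oblivious adversary, because the bound in (2) grows with $\beta_2$. The sharp horizon-free bound behaves differently. Fix $\beta_1<1$ and any nonzero $g_1,\dots,g_T$. Then $\sqrt{V_T}$ is a smooth positive function of $\beta_2$, while $s$ has right derivative $+\infty$ at $\beta_2=\beta_1^2$. Hence the last expression in (4) has right derivative $-\infty$ there, and is never minimized at $\beta_2=\beta_1^2$. Both arguments compare guarantees, rather than the regret realized on a particular sequence.

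### 2.2 Proof of Theorem 1

**Proof Sketch.** Since $Q_t(u)=pQ_{t-1}(u)+d_t(\Delta_t-u)$ and $S_t^2=S_{t-1}^2+d_t^2$, the Cauchy–Schwarz inequality gives
$$r_t(u)\le\sqrt{p^2\,r_{t-1}(u)_+^2+(u-\Delta_t)^2}.\tag{5}$$
The new gradient does not appear on the right, so we need no case analysis on its size. We use (5) to keep the line $r_t$ below a convex curve $\phi_\delta$. A line below this curve can be close to it only where their slopes nearly agree. Adam plays near that location, which keeps the second term of (5) small wherever the first is large. The next lemma makes this precise.

**Lemma 5.** *Let $0\le\gamma\le\delta\le1$ with $\delta>0$, and let $q\in[0,1]$ satisfy $q(1+\gamma)\le2\sqrt\delta$. Let $r$ be an affine function with slope $x$ such that $r\le\phi_\gamma$ on $[-1,1]$, and put $y=\operatorname{clip}_1(x)$. Then*
$$q^2r(u)_+^2+(u-\delta y)^2\le\phi_\delta(u)^2\qquad\text{for all }|u|\le1.$$

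*Proof.* We first show that, on $[-1,1]$,
$$r(u)\le\ell(u):=\tfrac\gamma2(3-y^2)+uy.\tag{6}$$
If $|x|\le1$, then $r(u)=r(\gamma y)+y(u-\gamma y)$ and $r(\gamma y)\le\frac\gamma2(y^2+3)$, which gives (6). If $|x|>1$, then $y=\pm1$ and
$$r(u)=r(y)-|x|(1-uy)\le1+\gamma-(1-uy)=\ell(u).$$
It therefore suffices to prove
$$q^2\ell(u)_+^2\le\phi_\delta(u)^2-(u-\delta y)^2.\tag{7}$$

Suppose $|u|\le\delta$. Since $\gamma\le\delta$,
$$\ell(u)\le\tfrac\delta2(3-y^2)+uy=\phi_\delta(u)-\frac{(u-\delta y)^2}{2\delta}.$$
Now (7) follows from $q\le1$ and Lemma 13 in the appendix, applied with $a=\rho=\delta$ and $v=\delta y$.

Suppose next that $\delta\le|u|\le1$. Negating both $u$ and $y$ if needed, we may assume $u>0$. The right side of (7) then equals $\delta(1+y)(2u+\delta(1-y))$, which is affine in $u$. The left side is convex in $u$, so it suffices to check the two endpoints. We have already treated $u=\delta$. At $u=1$, Lemma 14 gives
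$$q^2\ell(1)_+^2\le\frac{4\delta\,\ell(1)_+^2}{(1+\gamma)^2}\le\delta(1+y)\big(2+\gamma(1-y)\big),$$
and $\gamma\le\delta$ finishes the proof. ∎

*Proof of Theorem 1.* By scaling, assume $D=1$. We prove by induction that
$$r_t(u)\le\frac{C_t}{1+\delta_t}\,\phi_{\delta_t}(u)\qquad\text{for all }|u|\le1.\tag{8}$$
The theorem follows because $\phi_\delta\le1+\delta$ on $[-1,1]$ when $\delta\le1$. For $t=1$, (5) gives $r_1(u)\le|u|=\phi_0(u)$. Let $t\ge2$ and write $\delta=\delta_t$.

If $p\le1$, the prefactor in (8) is always $1$. We have $p(1+\delta_{t-1})=pC_{t-1}=2\sqrt\delta$ and $\Delta_t=\delta\operatorname{clip}_1(x_{t-1})$. Thus (8) follows from (5) and Lemma 5 with $\gamma=\delta_{t-1}$ and $q=p$.

Now let $p>1$. For $|u|\le1$, the ratio $\phi_\gamma(u)/(1+\gamma)$ is non-decreasing in $\gamma\in[0,1]$, because $\partial_\gamma\phi_\gamma(u)\ge1$ and $\phi_\gamma(u)\le1+\gamma$. The induction hypothesis therefore gives
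$$r:=\frac{1+\delta}{C_{t-1}}\,r_{t-1}\le\phi_\delta\quad\text{on }[-1,1].$$
If $x$ is the slope of $r$, Adam plays $\Delta_t=\delta\operatorname{clip}_1(x)$. Put $q=2\sqrt\delta/(1+\delta)\le1$ and $\kappa=C_t/(1+\delta)$. There are two cases:

- If $pC_{t-1}\le2$, then $\kappa=1$ and $pC_{t-1}=2\sqrt\delta$.
- If $pC_{t-1}>2$, then $\delta=q=1$ and $\kappa=pC_{t-1}/2$.

In both cases $\kappa\ge1$ and $p\,r_{t-1}=\kappa q\,r$. By (5) and Lemma 5 with $\gamma=\delta$,
$$r_t(u)\le\kappa\sqrt{q^2r(u)_+^2+(u-\Delta_t)^2}\le\kappa\,\phi_\delta(u).\qquad∎$$

*Proof of Corollary 2.* Assume $D=1$, so that $p(1+\rho)=2\sqrt\rho$. Starting from $r_0=0$, apply (5) and Lemma 5 with $\gamma=\delta=\rho$ and $q=p$ in each round. This gives $r_T\le\phi_\rho\le1+\rho=2/(1+s)$ on $[-1,1]$. ∎

### 2.3 No algorithm has a smaller constant

The following lower bound uses an oblivious adversary. It holds even if the learner knows $T$ and a bound on the gradients.

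**Theorem 6.** *Let $\beta_1,\beta_2\in(0,1]$, $T\ge1$, $D>0$ and $c<C_T$. There is a finite set of sequences in $[-1,1]^T$ such that every learner has*
$$\mathbb E\,R_{T,\beta_1}(u)>cD\sqrt{V_T}$$
*on one of them, for some $u\in\{-D,D\}$.*

*Proof.* We construct finitely supported martingale differences $d_1,\dots,d_t$ whose ratio $\mathbb E|M_t|/\mathbb ES_t$ is arbitrarily close to $C_t$. For $t=1$, a uniform random sign has ratio $1=C_1$.

Suppose $d_1,\dots,d_{t-1}$ have ratio $b>0$. Let $\sigma\in\{-1,1\}$ be the sign of $M_{t-1}$, with $\sigma=1$ at zero. Set $z=\min\{1,pb/2\}$ and $\theta=(1-z^2)/(2z)$. Given the past, draw
$$d_t=\begin{cases}\sigma\theta S_{t-1}&\text{with probability }1-\varepsilon,\\ -\sigma\theta S_{t-1}(1-\varepsilon)/\varepsilon&\text{with probability }\varepsilon.\end{cases}$$
This has conditional mean zero. As $\varepsilon\to0$, the second branch contributes $\theta\,\mathbb ES_{t-1}$ to each of $\mathbb E|M_t|$ and $\mathbb ES_t$. Hence
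$$\mathbb E|M_t|\to(pb+2\theta)\,\mathbb ES_{t-1},\qquad\mathbb ES_t\to\big(\sqrt{1+\theta^2}+\theta\big)\mathbb ES_{t-1}=\frac{\mathbb ES_{t-1}}z.$$
The ratio tends to $zpb+1-z^2=f(pb)$. Since $f$ is continuous, this completes the induction.

Fix such a sequence with $\mathbb E|M_T|>c\,\mathbb ES_T$, and scale it so that all $|g_t|\le1$. For any learner, $\Delta_t$ depends only on the past and on independent randomness, so $\mathbb E[d_t\Delta_t]=0$. With $u=-D\operatorname{sign}(M_T)$, we get
$$\mathbb E\,Q_T(u)=D\,\mathbb E|M_T|>cD\,\mathbb ES_T.$$
Thus some sequence in the support has $\mathbb EQ_T(u)>cDS_T$, where the expectation is now over the learner alone. Multiplying by $\beta_2^{T/2}$ proves the claim. ∎

**Remark 7.** For $p\le1$, we have $\max_t\beta_1^{T-t}|g_t|\le\sqrt{V_T}$. Therefore any guarantee $AD\sqrt{V_T}+BD\max_t\beta_1^{T-t}|g_t|$ with $B\ge0$ must have $A+B\ge C_T$. Theorem 6 does not exclude lowering $A$ at the cost of a positive $B$.

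We next show that every optimal learner must use the warm-up of Theorem 1.

**Proposition 8.** *Let $p\le1$. Suppose a deterministic learner guarantees $R_{t,\beta_1}(u)\le C_tD\sqrt{V_t}$ for all $t\le T$, all sequences and all $|u|\le D$. Then, for each $t\le T$, the maximum of $|\Delta_t|$ over all histories is exactly $\delta_tD$.*

*Proof.* Assume $D=1$. Fix a history, give $d_t$ the sign of $\Delta_t$, and let $|d_t|\to\infty$. For $u=-\operatorname{sign}(\Delta_t)$, we get $r_t(u)\to|\Delta_t|+1$. Hence $|\Delta_t|\le C_t-1=\delta_t$.

For equality, take $d_1=1$ and $d_t=\frac{1-\delta_t}{2\sqrt{\delta_t}}S_{t-1}>0$, so that $S_t=\frac{1+\delta_t}{2\sqrt{\delta_t}}S_{t-1}$. We have $Q_1(-1)=C_1S_1$. If $Q_{t-1}(-1)=C_{t-1}S_{t-1}$, then
$$Q_t(-1)=2\sqrt{\delta_t}\,S_{t-1}+d_t(1+\Delta_t)=C_tS_t+d_t(\Delta_t+\delta_t).$$
The guarantee and $|\Delta_t|\le\delta_t$ force $\Delta_t=-\delta_t$ and $Q_t(-1)=C_tS_t$, so the induction continues. ∎

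## 3 Exact Comparator-Dependent Bounds on Bounded and Unbounded Domains

The bound (2) is quadratic in $u$ and also applies on $\mathbb R$. We now determine when a learner can guarantee
$$R_{T,\beta_1}(u)\le\Big(\frac{u^2}{2\lambda}+c\Big)\sqrt{V_T}\quad\text{for all }T,\text{ all sequences and all real }|u|\le D.\tag{9}$$
Theorem 6 rules this out for $p>1$, so we consider $p\le1$.

**Theorem 9.** *Let $p\le1$, $\lambda\in(0,\infty)$ and $D\in[\lambda,\infty]$. Define*
$$\rho^*=\sup_{0\le u\le D}\frac{2\lambda u-s(u^2+\lambda^2)}{2\lambda(1+s)},\qquad c^*=\frac\lambda2+\rho^*.$$
*For real $c$, some learner guarantees (9) if and only if $c\ge c^*$. When $c^*$ is finite, Adam with $\alpha_t=\min\{\lambda,\rho^*\}$ and $\rho_t=\rho^*$ attains it. Explicitly, $c^*=\infty$ if $p=1$ and $D=\infty$, and otherwise*
$$c^*=\begin{cases}\dfrac{\lambda^2+2\lambda D-sD^2}{2\lambda(1+s)},&sD\le\lambda,\\[2ex] \dfrac{\lambda}{2\sqrt{1-p^2}},&sD\ge\lambda.\end{cases}$$

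**Remark 10.** On $\mathbb R$, the optimal guarantee diverges as $\beta_2\downarrow\beta_1^2$. The factor $(1-p^2)^{-1/2}$ is therefore necessary in (9) for every algorithm. In (2), this cost is hidden in $\max_t|\Delta_t|$.

For a target comparator $u\neq0$ and gradients bounded by $G$, tuning $\lambda=|u|\sqrt s$ gives the bound $|u|G/\sqrt{s(1-\beta_2)}$. For $\beta_1<1$, differentiation shows that it is minimized at
$$\beta_2=\tfrac14\Big(\beta_1^2+\beta_1\sqrt{\beta_1^2+8}\Big),$$
which lies strictly between $\beta_1^2$ and $\beta_1$.

*Proof of Theorem 9.* The explicit formulas follow by maximizing at $u=\min\{D,\lambda/s\}$. By scaling, assume $\lambda=1$. For real $\rho$, let $F(u)=\frac{u^2+1}2+\rho$. The definition of $\rho^*$ says that $\rho\ge\rho^*$ if and only if
$$|u|-\rho\le sF(u)\qquad\text{for all }|u|\le D.\tag{10}$$

**Lower bound.** Suppose (9) holds, and put $\rho=c-\frac12$, so that $r_T\le F$. Regret is linear in the $\Delta_t$, so replacing each by its mean lets us assume the learner is deterministic.

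Fix a history, give $d_t$ the sign of $\Delta_t$, and let $|d_t|\to\infty$. The comparator $u=-\operatorname{sign}(\Delta_t)$ gives $|\Delta_t|+1\le F(1)$. Thus $|\Delta_t|\le\rho$ on every history.

Now take $d_t=p^{-t}$. For $0\le u\le D$, we have $Q_T(-u)\ge(u-\rho)M_T$, so $u-\rho\le F(u)S_T/M_T$. On this sequence,
$$S_T/M_T=\Big(\sum_{k=0}^{T-1}p^{2k}\Big)^{-1/2}\to s\qquad\text{as }T\to\infty.$$
Hence (10) holds, and $c\ge c^*$.

**Upper bound.** Let $\rho=\rho^*<\infty$. The definition gives $\frac{1-s}{1+s}\le\rho\le D$. We show that $r_t(u)\le F(u)$ for all $|u|\le D$.

*Case 1: $\rho\ge1$.* We use induction from $r_0=0$. Let $x=x_{t-1}$ and $v=\Delta_t=\operatorname{clip}_\rho(x)$. By symmetry, assume $x\ge0$. Since $|v|\le D$, the induction hypothesis gives $r_{t-1}(u)\le F(v)+x(u-v)$.

If $x\le\rho$ or $u\le\rho$, then $x(u-v)\le v(u-v)$, and so
$$r_{t-1}(u)\le F(v)+v(u-v)=F(u)-\tfrac12(u-v)^2.$$
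Then (5) and Lemma 13 with $a=1$ give $r_t(u)\le F(u)$. Otherwise $v=\rho<u$, and (5) and (10) give $r_t(u)\le\sqrt{p^2+s^2}\,F(u)=F(u)$.

*Case 2: $\rho<1$.* Here $0<s<1$, and the algorithm is that of Corollary 2 for the radius $U=\frac{1+s}{1-s}\rho$. Hence $r_t\le\phi_\rho$ on $[-U,U]$. Moreover, $\phi_\rho\le F$. For $|u|\ge\rho$ this says $2|u|\le u^2+1$, and for $|u|<\rho$ it reduces to $u^2\le\rho$.

It remains to treat $U<|u|\le D$. By Cauchy–Schwarz, $|x_t|\le1/s$. Using $s(U+\rho)=U-\rho$ and (10),
$$r_t(u)\le U+\rho+\frac{|u|-U}s=\frac{|u|-\rho}s\le F(u).\qquad∎$$

## 4 What if the momentum factors change over time?

Nguyen (2026) suggests tuning the momentum factors dynamically. We show that the recursion (3) remains exact for any schedule fixed in advance.

**Setup.** Given $\beta_{1,t},\beta_{2,t}\in(0,1]$, start from $\widetilde R_0=\widetilde V_0=0$ and define
$$\widetilde R_t(u)=\beta_{1,t}\widetilde R_{t-1}(u)+g_t(\Delta_t-u),\qquad\widetilde V_t=\beta_{2,t}\widetilde V_{t-1}+g_t^2.$$
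Let $p_t=\beta_{1,t}/\sqrt{\beta_{2,t}}$, $C_0=0$ and $C_t=f(p_tC_{t-1})$. Our notation carries over with $d_t=g_t/\prod_{i\le t}\sqrt{\beta_{2,i}}$. In particular, $M_t=p_tM_{t-1}+d_t$ and $Q_t(u)=p_tQ_{t-1}(u)+d_t(\Delta_t-u)$.

**Theorem 11.** *For every schedule, some learner with $|\Delta_t|\le D$ guarantees $\widetilde R_T(u)\le C_TD\widetilde V_T^{1/2}$ for all $T$ and all $|u|\le D$. No learner has a smaller constant at any $T\ge1$.*

The learner in this theorem is not Adam. It uses the potential of regret matching (Hart and Mas-Colell, 2000).

*Proof.* For the lower bound, replace $p$ by $p_t$ in the proof of Theorem 6. For the upper bound, take $D=1$. We maintain
$$r_t(-1)_+^2+r_t(1)_+^2\le C_t^2,$$
which holds at $t=0$ and suffices because $r_t$ is affine.

Let $B=p_tC_{t-1}$, $C=C_t$ and $\eta=\sqrt{C^2-B^2}$. Both branches of $f$ give $C+\eta\ge2$. Choose $b\in\mathbb R^2_{\ge0}$ of norm $B$ that dominates $p_t(r_{t-1}(-1),r_{t-1}(1))$ coordinate-wise. For each unit vector $y\in\mathbb R^2_{\ge0}$, Cauchy–Schwarz gives
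$$y_1r_t(-1)+y_2r_t(1)\le\sqrt{\langle y,b\rangle^2+\big((y_1+y_2)\Delta_t+y_1-y_2\big)^2}.$$
It is enough to make the right side at most $C$ for every such $y$. This asks $\Delta_t$ to lie in the closed interval with center $\frac{y_2-y_1}{y_1+y_2}\in[-1,1]$ and radius $\frac{N(y)}{y_1+y_2}$, where
$$N(y)=\sqrt{C^2-\langle y,b\rangle^2}=\sqrt{\eta^2\cos^2\psi+C^2\sin^2\psi}.$$
Here $\psi$ is the signed angle from $b$ to $y$, measured from any fixed direction if $b=0$.

Take a second such vector $y'$, with angle $\psi'$. By Cauchy–Schwarz,
$$N(y)\ge\eta|\cos\psi\sin\psi'|+C|\sin\psi\cos\psi'|.$$
Adding the same inequality with the roles exchanged gives $N(y)+N(y')\ge2|\sin(\psi-\psi')|$. The distance between the two centers is
$$\frac{2|\sin(\psi-\psi')|}{(y_1+y_2)(y_1'+y_2')}.$$
Both factors in the denominator are at least $1$, so this distance is at most the sum of the radii. Thus any two of the intervals meet, and each meets $[-1,1]$. Pairwise intersecting compact intervals have a common point. We take $\Delta_t$ to be the smallest common point in $[-1,1]$. ∎

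**Corollary 12.** *Let $w_1,\dots,w_T>0$, $B_0=0$ and $B_t=w_tf(B_{t-1}/w_t)$. Every real martingale difference sequence satisfies*
$$\mathbb E\Big|\sum_{t=1}^Tw_td_t\Big|\le B_T\,\mathbb E\Big(\sum_{t=1}^Td_t^2\Big)^{1/2},$$
*and $B_T$ is the best constant.*

*Proof.* Choose a schedule with $p_t=w_{t-1}/w_t$ for $t\ge2$. Then $w_TM_T=\sum_tw_td_t$ and $w_TC_T=B_T$. Apply Theorem 11 with $D=1$ and $u=-\operatorname{sign}(M_T)$, and take expectations. The terms $d_t\Delta_t$ have mean zero. The martingales in the proof of Theorem 6 show sharpness. ∎

Equal weights and $T\to\infty$ recover the real-valued inequality of Osękowski (2005).

## 5 Conclusion and Future Works

We determined how far discounted regret bounds proportional to $\sqrt{V_T}$ can be improved, over all algorithms. For fixed momentum factors, the limit is attained by clipped Adam. The line $\beta_1=\sqrt{\beta_2}$ is the edge of the region where a horizon-free bound exists. On it, the optimal constant equals $2$ on a bounded domain and is infinite on the unbounded one.

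Two questions remain. The first is the full trade-off between the coefficients $A$ and $B$ in Remark 7, which matters when no single gradient dominates $V_T$. The second is the problem-dependent half of Nguyen's question, which concerns slowly varying gradients.

## Appendix A. Technical Lemmas

**Lemma 13.** *Let $0<a\le\rho$, $|v|\le\rho$, $u\in\mathbb R$ and $F=\frac{u^2}{2a}+\frac a2+\rho$. Then*
$$\Big(F-\frac{(u-v)^2}{2a}\Big)_+^2+(u-v)^2\le F^2.$$

*Proof.* By homogeneity, assume $a=1\le\rho$. Put $z=|u-v|$, so that $z\le|u|+\rho\le F$. If $z^2\ge2F$, the left side is $z^2\le F^2$.

Otherwise the left side equals $F^2-\frac{z^2}4(4F-4-z^2)$, and we need $z^2\le4F-4$. If $F\ge2$, this follows from $z^2<2F$. If $F<2$, then $|u|<1$ and
$$0\le\rho-1<\frac{1-u^2}2\le1-|u|.$$
Hence $\rho-|u|\ge2(\rho-1)$, and
$$4F-4-z^2\ge4F-4-(|u|+\rho)^2=(\rho-|u|)^2-2(\rho-1)^2\ge0.\qquad∎$$

**Lemma 14.** *For $\gamma\in[0,1]$ and $|y|\le1$,*
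$$4\Big(\tfrac\gamma2(3-y^2)+y\Big)_+^2\le(1+\gamma)^2(1+y)\big(2+\gamma(1-y)\big).$$

*Proof.* Let $e=1-y\in[0,2]$ and $k=\gamma/(1+\gamma)$. Since $y\le(1+y)/2$,
$$\tfrac\gamma2(3-y^2)+y=\tfrac\gamma2(1+y)(3-y)+(1-\gamma)y\le\tfrac12(1+y)(1+\gamma)(1+ke).$$
The last expression is non-negative, so it suffices to show $(2-e)(1+ke)^2\le2+\gamma e$. Expanding,
$$(2-e)(1+ke)^2=2+(4k-1)e-2k(1-k)e^2-k^2e^3\le2+(4k-1)e.$$
Finally, $4k-1\le\gamma$ because $4\gamma\le(1+\gamma)^2$. ∎
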